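\documentclass[11pt,fleqn]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\tikzset{p0/.style={shape=circle,draw,thick,minimum size=.85cm}}
\tikzset{p1/.style={shape=rectangle,draw,thick,minimum size=.8cm}}

\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\infi}{Inf}
\DeclareMathOperator{\occ}{Occ}
\DeclareMathOperator{\score}{Sc}
\DeclareMathOperator{\maxscore}{MaxSc}
\DeclareMathOperator{\nxt}{Next}
\DeclareMathOperator{\old}{Old}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof that Muller Games\\ Can Be Played in a Hurry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When may a referee interrupt a Muller game and name the winner? Fearnley and Zimmermann showed that, on a finite arena with $n$ vertices, it suffices to wait until some set of vertices reaches a score of $3$ in the sense of McNaughton, which takes at most $3^n$ moves. The reason is that the winner of the infinite game can keep all scores of her opponent at or below $2$. We give a short, self-contained proof of these results. The strategy is obtained by one induction on a set of vertices, without Zielonka trees, attractors, or any determinacy theorem.
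\end{abstract}

\section{Introduction}

A Muller game is played by two players who push a token along the edges of a finite graph forever. Each set of vertices belongs to one of them, and a play is won by the owner of the set of vertices that occur in it infinitely often. McNaughton~\cite{M00} asked how to end such a game after finitely many moves without changing which player has a winning strategy. To this end he introduced scores. The score of a set $F$ counts the complete rounds through $F$, in any order, that the token has made since it was last outside $F$. The play is stopped when a score reaches a given threshold, and the owner of the corresponding set wins.

McNaughton proved that the threshold $|F|!+1$ for each set $F$ preserves the winning regions. Fearnley and Zimmermann~\cite{FZ10} proved that the constant $3$ does. Their proof analyses the decomposition of the winning regions computed by Zielonka's algorithm~\cite{Z98}, and it follows the scores and the partially completed rounds of all sets while the play alternates between attractors and subgames. Our aim is to obtain their theorem without this bookkeeping.

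\begin{figure}[h]
\centering
\begin{tikzpicture}[every edge/.style={bend angle=14,draw,thick}]
\node[p1] (1) at (0,0) {$1$};
\node[p1] (0) at (2.6,.9) {$0$};
\node[p0] (2) at (2.6,-.9) {$2$};
\node[p1] (3) at (5.2,0) {$3$};
\path[-stealth]
(0) edge[bend left] (1)
(1) edge[bend left] (0)
(1) edge[bend left] (2)
(2) edge[bend left] (1)
(0) edge (2)
(2) edge (3)
(3) edge (0);
\end{tikzpicture}
\caption{Player~$0$ moves at the circle, Player~$1$ at the squares.}
\label{fig_ex}
\end{figure}

The game in Figure~\ref{fig_ex}, which to our knowledge is due to Fearnley and Zimmermann~\cite{FZ12}, illustrates both the theorem and our proof. Player~$0$ owns the sets $\{0,1\}$ and $\{0,1,2,3\}$, and Player~$1$ owns all others. Player~$0$ wins by moving from $2$ to whichever of $1$ and $3$ has waited longer for a visit: the play then either settles in $\{0,1\}$ or sees every vertex infinitely often. From vertex $3$, however, Player~$1$ can force one of the prefixes $302\cdot302$ and $3\cdot021\cdot012$. In both, a set of his is the first to reach a score of $2$. So the threshold $3$ cannot be lowered.

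\paragraph{Our contribution.}
We give a new proof that the threshold $3$ preserves the winning regions of every Muller game on a finite arena~\cite[Theorem~14]{FZ10}. It includes the stronger statement that, from her winning region, a player can bound her opponent's scores by $2$ forever~\cite[Lemma~15]{FZ10}.

A score of $3$ for $F$ means that the play contains three consecutive blocks $x,y,z$, each visiting exactly the vertices of $F$. We rule out such blocks directly. Our strategies are assembled from strategies for smaller sets of vertices by two operations. The first applies to a set that the player owns, and selects a substrategy according to the vertex that has waited longest, as in the example. If $F$ is a subset owned by the opponent, then after $x$ this vertex lies outside $F$, so the selection is frozen during $yz$. The second operation joins two regions between which the token can pass in one direction only, so that $y$ and $z$ cannot both visit both regions. In either case a single substrategy is responsible for all of $yz$, and induction applies.

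\paragraph{Related work.}
The only earlier proof that we know of is that of Fearnley and Zimmermann~\cite{FZ10}; see also the journal version~\cite{FZ12} and the thesis~\cite{Z12}. Neider, Rabinovich, and Zimmermann~\cite{NRZ12} use the bound $2$ as a black box to solve Muller games through safety games.

Several of our ingredients are borrowed. From~\cite{FZ10} we take the ideas that substrategies should be chosen according to the recent history, should see that history, and must tolerate a head start of the opponent, which is called a burden there. The case distinction in our induction is that of McNaughton's algorithm~\cite{M93}. Playing according to the order of last visits is the classical latest appearance record technique~\cite{GH82,M93}. We avoid attractors by treating vertices as exits; Haddad~\cite{H18} and Le Roux~\cite{LR18} use absorbing vertices in a similar way for parity games. What we add is the invariant of Definitions~\ref{def_concede} and~\ref{def_secure}, and the observation that choosing the vertex that has waited longest preserves it. This takes the place of the Zielonka trees, accumulators, burdens, indicator function, and change points of~\cite{FZ10}.\medskip

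Section~\ref{sec_def} sets up the notation, and Section~\ref{sec_ftmg} recalls scores and the finite-time game. The new proof is in Section~\ref{sec_bound}, and Section~\ref{sec_conc} contains closing remarks.

\section{Definitions}
\label{sec_def}

We write $u\sqsubseteq w$ if the word $u$ is a prefix of $w$. The set of letters of a word $w$ is $\occ(w)$, and the set of letters that occur infinitely often in an infinite word $\rho$ is $\infi(\rho)$. The parts of a partition may be empty.

An \emph{arena} $G=(V,V_0,V_1,E)$ is a finite, non-empty directed graph $(V,E)$ in which each vertex has a successor, together with a partition $(V_0,V_1)$ of $V$. Player~$i$ moves at the vertices in $V_i$. A \emph{play} is an infinite path $\rho=\rho_0\rho_1\cdots$ in $G$. In a \emph{Muller game} $(G,\F_0,\F_1)$, the pair $(\F_0,\F_1)$ is a partition of $2^V$, and Player~$i$ wins the plays $\rho$ with $\infi(\rho)\in\F_i$.

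A \emph{strategy} for Player~$i$ is a map $\sigma\colon V^*V_i\to V$ that sends each word to a successor of its last letter. It is defined on all words in $V^*V_i$, whether or not they are paths. For a word $w$ with last letter $v$, the set of vertices that $\sigma$ allows next is
\[
\nxt_\sigma(w)=\begin{cases}
\{\sigma(w)\} & \text{if } v\in V_i,\\
\{v'\mid (v,v')\in E\} & \text{if } v\in V_{1-i}.
\end{cases}
\]
A finite or infinite sequence of vertices $v_1v_2\cdots$ \emph{follows $\sigma$ after} $w\in V^+$ if $v_j\in\nxt_\sigma(wv_1\cdots v_{j-1})$ for all its positions $j$. A play $\rho$ is \emph{consistent} with $\sigma$ if $\rho_1\rho_2\cdots$ follows $\sigma$ after $\rho_0$.

The strategy $\sigma$ is \emph{winning from} $v$ if Player~$i$ wins all plays from $v$ that are consistent with it. Her \emph{winning region} $W_i$ is the set of vertices from which she has such a strategy. Playing two strategies against each other shows that $W_0\cap W_1=\emptyset$.

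\section{Scores and Finite-time Muller Games}
\label{sec_ftmg}

The material in this section comes from~\cite{M00,FZ10}. Its two lemmas say that the finite-time game ends quickly and has a unique winner. We include the short, known arguments for completeness.

\begin{definition}[Score]
For $F\subseteq V$ and $w\in V^+$, the score $\score_F(w)$ is the largest $k\ge0$ such that $w$ has a suffix $x_1\cdots x_k$ with $x_j\in V^+$ and $\occ(x_j)=F$ for all $j$. For $\F\subseteq2^V$ and a finite or infinite word $\rho$, let $\maxscore_\F(\rho)$ be the supremum of $\score_F(w)$ over all $F\in\F$ and all non-empty finite $w\sqsubseteq\rho$.
\end{definition}

\begin{lemma}[\cite{FZ10}]
\label{lem_length}
Let $k\ge2$. If $w\in V^+$ has length at least $k^{|V|}$, then $\maxscore_{2^V}(w)\ge k$.
\end{lemma}

\begin{proof}
We show by induction on $m\ge1$ that a word $u$ of length $k^m$ with at most $m$ distinct letters contains $k$ consecutive non-empty blocks with the same set of letters. Cut $u$ into $k$ blocks of length $k^{m-1}$. If each contains all letters of $u$, as is the case for $m=1$, we are done. Otherwise some block has at most $m-1$ distinct letters, and the inductive hypothesis applies to it.
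\end{proof}

\begin{lemma}[\cite{M00}]
\label{lem_unique}
Let $k\ge2$, $w\in V^+$, and $v\in V$. At most one set $F$ satisfies $\score_F(w)<k\le\score_F(wv)$.
\end{lemma}

\begin{proof}
Suppose that $F\ne F'$ both do, with corresponding suffixes $x_1\cdots x_k$ and $x_1'\cdots x_k'$ of $wv$. By symmetry, assume $F\not\subseteq F'$. Then $x_k$ contains a letter outside $F'$, so $x_1'\cdots x_k'$ is a suffix of $x_k$. Hence $v$ occurs at least twice in $x_k$, and deleting the last letter of $x_k$ does not change $\occ(x_k)$. This gives $\score_F(w)\ge k$, a contradiction.
\end{proof}

The \emph{finite-time Muller game} $(G,\F_0,\F_1,k)$ with threshold $k\ge2$ is played in $G$ until, for the first time, the score of some set $F$ reaches $k$. By Lemma~\ref{lem_length} this takes at most $k^{|V|}$ moves, and by Lemma~\ref{lem_unique} the set $F$ is unique. The winner is the Player~$i$ with $F\in\F_i$. Winning strategies and winning regions are defined as before, and the two regions are again disjoint.

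\section{Bounding the Opponent's Scores by Two}
\label{sec_bound}

Fix a Muller game $(G,\F_0,\F_1)$ with winning regions $W_0$ and $W_1$. This section proves the theorem of Fearnley and Zimmermann.

\begin{theorem}
\label{thm_main}
The winning regions $W_0'$ and $W_1'$ of the finite-time Muller game $(G,\F_0,\F_1,3)$ satisfy $W_0'=W_0$ and $W_1'=W_1$.
\end{theorem}

As in~\cite{FZ10}, we derive it from a bound on the scores in infinite plays.

\begin{lemma}
\label{lem_two}
We have $W_0\cup W_1=V$. Moreover, each Player~$i$ has a strategy $\sigma_i$ such that every play $\rho$ that starts in $W_i$ and is consistent with $\sigma_i$ is won by her and satisfies $\maxscore_{\F_{1-i}}(\rho)\le2$.
\end{lemma}

Indeed, if Player~$i$ uses $\sigma_i$ from a vertex of $W_i$ in the finite-time game, then the set that reaches a score of $3$ must be hers. Thus $W_i\subseteq W_i'$. Since $W_0$ and $W_1$ cover $V$ and $W_0'$ and $W_1'$ are disjoint, Theorem~\ref{thm_main} follows. The same argument applies to every threshold $k\ge3$.

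To prove Lemma~\ref{lem_two} by induction, we ask a little more of a strategy. It has to prevent three rounds through a set of the opponent even if it takes control only at the end of the first round.

\begin{definition}[Conceding]
\label{def_concede}
A strategy $\sigma$ \emph{concedes} $F\subseteq V$ if there are $w\in V^*$ and $x,y,z\in V^+$ such that
\[
\occ(x)=\occ(y)=\occ(z)=F\quad\text{and}\quad yz \text{ follows } \sigma \text{ after } wx.
\]
\end{definition}

We call $(w,x,y,z)$ a \emph{witness}, and the words $u$ with $wx\sqsubseteq u\sqsubseteq wxyz$ its \emph{stages}. Every stage ends in $F$. Only the stages matter: if $\nxt_{\sigma'}(u)=\nxt_\sigma(u)$ at every stage $u$, then $\sigma'$ concedes $F$ as well.

The arena stays fixed throughout the induction. What shrinks is the set $X$ of vertices on which a player has to play well. She is allowed to let the token leave $X$ through a set $T$ of exits.

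\begin{definition}[Securing]
\label{def_secure}
Let $X,T\subseteq V$ be disjoint. Player~$i$ \emph{secures $X$ with exits $T$} if she has a strategy $\sigma$ such that
\begin{enumerate}
\item[\textup{(S1)}] $\nxt_\sigma(u)\subseteq X\cup T$ for every word $u$ that ends in $X$, and
\item[\textup{(S2)}] $\sigma$ concedes no set $F\in\F_{1-i}$ with $F\subseteq X$.
\end{enumerate}
\end{definition}

The empty set is never conceded, so both players secure it with any exits. The next case is that of a single vertex.

\begin{lemma}
\label{lem_base}
If $(\{v\},T_0,T_1)$ is a partition of $V$, then some Player~$i$ secures $\{v\}$ with exits $T_i$.
\end{lemma}

\begin{proof}
By symmetry, let $\{v\}\in\F_0$. Whoever moves at $v$, either Player~$0$ can ensure that every move from $v$ leads to $\{v\}\cup T_0$, or Player~$1$ can ensure that every move from $v$ leads to $T_1$. This gives (S1) for the player in question. In the first case (S2) holds because $\{v\}\notin\F_1$. In the second it holds because the strategy never allows $v$ directly after $v$.
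\end{proof}

There are two ways to secure larger sets. The first joins two secured sets, where one may serve as an exit of the other. It is the reason for the blocks $y$ and $z$ in Definition~\ref{def_concede}, and it corresponds to Lemmas~19 and~20 of~\cite{FZ10}.

\begin{lemma}
\label{lem_join}
Let $D,Y,T\subseteq V$ be pairwise disjoint. If Player~$i$ secures $D$ with exits $T$, and $Y$ with exits $T\cup D$, then she secures $D\cup Y$ with exits $T$.
\end{lemma}

\begin{proof}
Let $\sigma_D$ and $\sigma_Y$ be the two given strategies. Let $\sigma$ agree with $\sigma_D$ on words that end in $D$, and with $\sigma_Y$ on all other words. Then $\sigma$ inherits (S1).

For (S2), suppose that $\sigma$ concedes some $F\in\F_{1-i}$ with $F\subseteq D\cup Y$, and let $(w,x,y,z)$ be a witness. If $F\subseteq Y$, then all stages end in $Y$, so $\sigma_Y$ concedes $F$, a contradiction. Otherwise $y$ contains a vertex of $D$. By (S1) for $\sigma_D$, the word $yz$ can leave $D$ only by entering $T$, and it has no letter in $T$. Hence it stays in $D$ from that vertex on, and $F=\occ(z)\subseteq D$. Now all stages end in $D$, so $\sigma_D$ concedes $F$, again a contradiction.
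\end{proof}

The second way applies to a set that belongs to the player. It is the reason for the block $x$.

\begin{lemma}
\label{lem_oldest}
Let $X,T\subseteq V$ be disjoint, with $X\in\F_i$ and $|X|\ge2$. If, for every $t\in X$, Player~$i$ secures $X\setminus\{t\}$ with exits $T\cup\{t\}$, then she secures $X$ with exits $T$.
\end{lemma}

\begin{proof}
Let $\sigma_t$ be the given strategy for $t$, and fix a word $\pi$ that lists all of $V$. For $u\in V^+$, let $\old(u)$ be the vertex of $X$ whose last occurrence in $\pi u$ is leftmost, that is, the one that has waited longest. Define
\[
\sigma(u)=\sigma_{\old(u)}(u).
\]
If $u$ ends in $X$, then $t=\old(u)$ is not the last letter of $u$, because $|X|\ge2$. So $u$ ends in $X\setminus\{t\}$, and $\nxt_\sigma(u)=\nxt_{\sigma_t}(u)\subseteq X\cup T$. This is (S1).

For (S2), suppose that $\sigma$ concedes some $F\in\F_{1-i}$ with $F\subseteq X$, and let $(w,x,y,z)$ be a witness. Since $X\in\F_i$, the set $X\setminus F$ is non-empty. All vertices of $F$ occur in $x$ and no vertex of $X\setminus F$ does, so $t=\old(wx)$ lies in $X\setminus F$. Thus $t$ does not occur in $yz$ either, and so $\old(u)=t$ at every stage $u$. Hence $\sigma_t$ concedes $F\subseteq X\setminus\{t\}$, a contradiction.
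\end{proof}

It remains to check that one of the two ways is always available.

\begin{proof}[Proof of Lemma~\ref{lem_two}]
We prove the following claim by induction on $|X|$.
\begin{quote}
\emph{For every partition $(X,T_0,T_1)$ of $V$, there is a partition $(X_0,X_1)$ of $X$ such that each Player~$i$ secures $X_i$ with exits $T_i$.}
\end{quote}
This is trivial for $X=\emptyset$, and Lemma~\ref{lem_base} gives it for $|X|=1$. Let $|X|\ge2$ and, by symmetry, $X\in\F_0$. For each $t\in X$, the inductive hypothesis for $(X\setminus\{t\},\,T_0\cup\{t\},\,T_1)$ provides a partition $(X_0^t,X_1^t)$ of $X\setminus\{t\}$.
\begin{itemize}
\item Suppose that $X_1^t=\emptyset$ for all $t$. Then Player~$0$ secures $X$ with exits $T_0$ by Lemma~\ref{lem_oldest}, and we take the partition $(X,\emptyset)$.
\item Otherwise, let $D=X_1^t$ be non-empty. Player~$1$ secures $D$ with exits $T_1$. The inductive hypothesis for $(X\setminus D,\,T_0,\,T_1\cup D)$ provides a partition $(Y_0,Y_1)$ of $X\setminus D$. Player~$0$ secures $Y_0$ with exits $T_0$, and Player~$1$ secures $D\cup Y_1$ with exits $T_1$ by Lemma~\ref{lem_join}. We take the partition $(Y_0,D\cup Y_1)$.
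\end{itemize}

Now apply the claim to $(V,\emptyset,\emptyset)$, obtaining a partition $(X_0,X_1)$ of $V$ and strategies $\sigma_0$ and $\sigma_1$. Let $\rho$ be a play that starts in $X_i$ and is consistent with $\sigma_i$. By (S1), it stays in $X_i$. A prefix of $\rho$ in which a set $F$ has score at least $3$ therefore shows that $F\subseteq X_i$ and that $\sigma_i$ concedes $F$. By (S2), we get $\maxscore_{\F_{1-i}}(\rho)\le2$.

On the other hand, a suffix of $\rho$ can be cut into infinitely many blocks whose set of letters is $\infi(\rho)$. So the score of $\infi(\rho)$ is unbounded along $\rho$, which forces $\infi(\rho)\in\F_i$. Hence $X_i\subseteq W_i$. Since $X_0$ and $X_1$ cover $V$ and the winning regions are disjoint, $X_i=W_i$ for both players.
\end{proof}

\section{Conclusion}
\label{sec_conc}

We have derived the bound $2$ on the opponent's scores, and with it the soundness of the threshold~$3$, from two rules for combining strategies. The proof also explains the constant: one round through a set freezes the choice of substrategy, and two further rounds confine the set to a single region.

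The determinacy of Muller games on finite arenas was obtained along the way, and so was the classical memory bound. Choose the strategies for sets with at most one vertex to depend only on the current vertex, and use the same word $\pi$ in every application of Lemma~\ref{lem_oldest}. Then, by induction, the move after $u$ depends only on the order of the last occurrences of the vertices in $\pi u$. This order is updated by moving the current vertex to the end, so an automaton with $|V|!$ states suffices to bound the opponent's scores by $2$.

Our induction makes no use of the structure of the winning condition. It would be interesting to determine, for a given condition, how much memory is needed to keep the opponent's scores at most $2$, and how this compares with the memory needed just to win.

\end{document}
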